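# How Many Regressions Does Risk Tuning Require?

Claude

*Autonomous unpublished manuscript*

In the risk-tuned factor models of Rockafellar, Uryasev and Zabarankin, each risk constraint receives its own regression. We determine how far that requirement can be relaxed when every residual deviation may exceed its minimum by a fixed factor $K>1$. For fixed numbers $m$ of instruments and $n$ of factors, and $N$ equally likely scenarios, a menu of $O((\log N)^{2mn})$ loading matrices serves all finite law-invariant deviation measures. An explicit construction shows that this order is necessary in the worst case, even for mixed quantile regression. For one instrument and $K\ge2$, the bounds also give the joint dependence on $n$, $N$ and $K$. Asymmetry is responsible for the exponent. For measures that treat gains and losses alike, the exact order is $(\log N)^n$. This holds for every $K>1$ with one instrument, and for $K\ge 8m(m+n)(n+1)$ with $m$ instruments.

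*Key words*: linear regression; deviation measures; factor models; conditional value-at-risk; mixed quantile regression; simultaneous approximation; Helly's theorem

## 1. Introduction.

A factor model replaces the returns $r_1,\dots,r_m$ of some instruments by approximations

$$\hat r_i=c_{i0}+c_{i1}F_1+\cdots+c_{in}F_n$$

built from common factors $F_1,\dots,F_n$. Rockafellar, Uryasev and Zabarankin [14] showed how the loadings $c_{ij}$ should depend on the use to which the model is put. If risk is assessed through a deviation measure $\mathcal D$, their one-sided bound on the modeling error is smallest when the loadings minimize the $\mathcal D$-deviation of each residual. They concluded that a problem with several risk constraints calls for a separate regression for each one.

How many of these regressions are really different? There is a continuum of deviation measures, and an institution serving many attitudes toward risk would prefer to maintain a short menu of models. Suppose each user will accept residual deviations within a factor $K$ of the best available for that user's measure. How long must the menu be?

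We answer this for finite law-invariant measures on $N$ equally likely scenarios, the setting of regression on empirical data. With $m$, $n$ and $K>1$ fixed, the worst-case length of the shortest menu is as follows.

| Measures to be served | Restriction | Length of menu |
|---|---|---|
| all law-invariant deviations | none | $\Theta((\log N)^{2mn})$ |
| mixed CVaR deviations | none | $\Theta((\log N)^{2mn})$ |
| law-invariant, with $\mathcal D(-X)=\mathcal D(X)$ | $m=1$, or $K\ge 8m(m+n)(n+1)$ | $\Theta((\log N)^{n})$ |

The prescription in [14] can thus be reduced to polylogarithmically many regressions, and no constant tolerance, however generous, lowers the exponent $2mn$. The freedom to treat gains and losses differently, a central feature of [14], has a definite price. It doubles the exponent for one instrument, and at large tolerances it multiplies the exponent by $2m$.

For one instrument we can also let the number of factors grow. If $K\ge 2$ and $n\le L=\log N/\log K$, the length lies between $(L/(640n))^{2n}$ and $(42L/n)^{2n}$.

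Later developments in risk-tuned regression are surveyed by Grechuk et al. [7]. The work closest to our question comes instead from fair optimization, where menus are called portfolios and the objectives are permutation-invariant monotone norms on $\mathbb R^N$. Goel and Meyerson [6] used majorization to reduce simultaneous approximation of such norms to that of sums of largest coordinates, and we use the same reduction. Gupta, Moondra and Singh [8], extending Chakrabarty and Swamy [3], obtained menus of size polynomial in $N$ for arbitrary feasible sets, with a lower bound of $N^{\Omega(1/\log\log N)}$. For covering polyhedra with $b$ constraints they obtained size $O((\log N)^{3b^2-2b})$ at fixed accuracy for ordered norms, with an $O(\log N)$ loss for general norms in the class. For a scheduling problem with one constraint they proved a lower bound of order $\log N/\log\log N$.

General bounds on approximate Pareto sets (Papadimitriou and Yannakakis [13], Compton et al. [4]) are exponential in the number of objectives, which here is of order $\log N$. None of these results takes advantage of a small number of regressors. We know of no earlier polylogarithmic menu for regression under all law-invariant measures, nor of a corresponding lower bound.

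We begin in §2 with definitions and two facts about tail sums. The upper bound is proved in §3. The matching construction, which is the main contribution, occupies §4. Symmetric measures are treated in §5, and §6 returns to risk constraints.

## 2. Tuned models and tail sums.

Let $\Omega$ consist of $N\ge2$ equally likely scenarios. By a *deviation measure* we mean a finite, positively homogeneous, subadditive functional $\mathcal D$ on the random variables on $\Omega$ that vanishes on constants and is positive otherwise. Adding a constant to $X$ does not change $\mathcal D(X)$. The measure is *law-invariant* if permuting the scenarios does not change it either.

The *data* are random variables $r_1,\dots,r_m,F_1,\dots,F_n$. For $c\in\mathbb R^n$ put

$$Z_i(c)=r_i-\sum_{j=1}^n c_jF_j,\qquad a_i(\mathcal D)=\min_c\mathcal D(Z_i(c)).$$

The minimum is attained because $\mathcal D$ is continuous and coercive on the variables of mean zero. When $m=1$ we write $Z(c)$.

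A *model* is a matrix of loadings with rows $c^1,\dots,c^m\in\mathbb R^n$. It is *$K$-tuned* to $\mathcal D$ if

$$\mathcal D(Z_i(c^i))\le K\,a_i(\mathcal D)\qquad\text{for }i=1,\dots,m. \tag{2.1}$$

The numbers $a_i(\mathcal D)$ are the coefficients of the one-sided error bound in [14, Theorem 5.1], so (2.1) says that this bound is inflated by at most $K$ for every long-only portfolio. Intercepts are left to the user. If an error measure $\mathcal E$ projects to $\mathcal D$, meaning that $\mathcal D(X)=\min_C\mathcal E(X-C)$, then (2.1) says that each row, with its best intercept, solves the $\mathcal E$-regression problem to within a factor $K$.

A *$K$-menu* for a class of measures is a set of models that contains a $K$-tuned model for each member of the class. We are interested in the size of the smallest $K$-menu, maximized over all data with given $m,n,N$. It will be denoted by

- $M_{\rm all}$ for the class of all law-invariant deviation measures;
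- $M_{\rm mix}$ for the mixed CVaR deviations defined below;
- $M_A$, where $A\ge1$, for the law-invariant deviation measures with $\mathcal D(-X)\le A\mathcal D(X)$ for all $X$.

The measures with $A=1$ are called *symmetric*.

For $k=1,\dots,N-1$, define the *tail sum*

$$T_k(X)=\max_{|I|=k}\ \sum_{\omega\in I}\big(EX-X(\omega)\big)=k\,\mathrm{CVaR}_{k/N}(X-EX).$$

Each $T_k$ is a law-invariant deviation measure. A *mixed CVaR deviation with $\kappa$ levels* is a positive combination of at most $\kappa$ tail sums. Up to a scale factor, which does not affect (2.1), these are deviations of the kind used in mixed quantile regression [14, Example 3.1]. Clearly $M_{\rm mix}\le M_{\rm all}$.

Let $\tau_k=\log(k/(N-k))$, so that $|\tau_k|<\log N$.

**Lemma 2.1 (Comparison of Tail Sums).**

(a) *For all $k,l$ and $X$,*

$$T_l(X)\le e^{|\tau_k-\tau_l|}\,T_k(X)\qquad\text{and}\qquad T_l(X)\le N\,T_k(X). \tag{2.2}$$

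(b) *If $T_k(X)\le\sum_\nu T_k(Y_\nu)$ for all $k$, the sum being finite, then $\mathcal D(X)\le\sum_\nu\mathcal D(Y_\nu)$ for every law-invariant deviation measure $\mathcal D$.*

**Proof.** With $T_0=T_N=0$, the sequence $T_k(X)$ is concave in $k$. For $k<l$ this gives

$$T_l(X)\le\frac lk\,T_k(X),\qquad T_k(X)\le\frac{N-k}{N-l}\,T_l(X).$$

Both ratios lie in $[1,N]$, and their product is $e^{\tau_l-\tau_k}$. This proves (a).

For (b), let $U$ be the sum of the nondecreasing rearrangements of the $Y_\nu$. Then $T_k(U)=\sum_\nu T_k(Y_\nu)$, so $EX-X$ is majorized by $EU-U$. A vector majorized by another is a convex combination of its permutations (see [10, Chapter 2]). Hence $\mathcal D(X)\le\mathcal D(U)\le\sum_\nu\mathcal D(Y_\nu)$. □

Only logarithmically many levels need to be watched. Given $\rho>1$, let $J=\lceil 2\log N/\log\rho\rceil$, and put $k$ in class $j\in\{1,\dots,J\}$ when

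$$(j-1)\log\rho\le\tau_k+\log N<j\log\rho .$$

Let $\mathcal J$ index the nonempty classes, and choose a representative $k_j$ of each. We call this the *$\rho$-grid*. If two nonnegative sequences $g_k$ and $g'_k$ obey the first inequality in (2.2), as all sums of sequences of the form $T_k(Y)$ do, then

$$g_{k_j}\le\lambda g'_{k_j}\ \text{ for all }j\in\mathcal J\quad\Longrightarrow\quad g_k\le\rho^2\lambda g'_k\ \text{ for all }k. \tag{2.3}$$

## 3. Menus for all law-invariant measures.

Rounding the tail sums of a residual on the grid leaves polynomially many possibilities in $N$. The following argument shows that only $n$ of the rounded values need to be recorded. Its use of Helly's theorem, to identify an extremal point by $n$ constraints, is standard in discrete geometry; see Amenta [1] and Matoušek [11, §8.1].

**Theorem 3.1 (Upper Bound).** *Let $K>1$, $J=\lceil6\log N/\log K\rceil$ and $d=\min\{n,J\}$. Then*

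$$M_{\rm all}\le(6J/d)^{2dm}.$$

**Proof.** The product of menus for the separate instruments is a menu, so we may take $m=1$. By Lemma 2.1(b), it suffices to find a set of the stated size that contains, for each $c$, a point $c'$ with

$$T_k(Z(c'))\le K\,T_k(Z(c))\quad\text{for all }k. \tag{3.1}$$

Let $c^\circ$ minimize $g(c)=\max_kT_k(Z(c))$, with value $\mu$. By (2.2), $T_k(Z(c))\ge g(c)/N$ for all $k$. Thus $c'=c^\circ$ satisfies (3.1) whenever $g(c)\ge N\mu$. It remains to treat the case $0<\mu\le g(c)<N\mu$.

Use the $\rho$-grid with $\rho=K^{1/3}$, and write $f_j(x)=T_{k_j}(Z(x))$. Define

$$h_j=\big\lceil\log_\rho\big(Nf_j(c)/\mu\big)\big\rceil,\qquad B(j,h)=\{x\in\mathbb R^n\mid f_j(x)\le\rho^h\mu/N\}.$$

Then $h_j\in\{0,\dots,J\}$, and (2.2) gives

$$|h_j-h_{j'}|\le|j-j'|+1. \tag{3.2}$$

The closed convex sets $B(j,h_j)$, $j\in\mathcal J$, all contain $c$. Let $c'$ be the unique point of least Euclidean norm in their intersection. Since $f_j(c')\le\rho f_j(c)$, (2.3) yields (3.1).

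We now count the points $c'$ that can arise. Let $p=\min\{n,|\mathcal J|\}$. We claim that $c'$ is already the point of least norm in the intersection of some $p$ of the sets. This is clear if $|\mathcal J|\le n$ or $c'=0$. Otherwise, adjoin the open ball of radius $\|c'\|$ about the origin. The enlarged family has empty intersection, so by Helly's theorem some $n+1$ of its members do. The ball must be one of them, and the claim follows.

Thus $c'$ is determined by indices $j_1<\dots<j_p$ together with their heights $h_{j_1},\dots,h_{j_p}$. There are at most $(eJ/p)^p$ choices of indices and at most $2J$ choices of the first height. By (3.2), each later height has at most $5(j_{\nu+1}-j_\nu)$ possible values once its predecessor is known. These $p-1$ gaps sum to less than $J$, so their product is at most $e(J/p)^{p-1}$ by the arithmetic-geometric mean inequality. Including $c^\circ$, the number of points is at most

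$$1+\frac{2ep}{5}(5e)^p(J/p)^{2p}\le(6J/p)^{2p}.$$

The last expression increases with $p$ on $[1,J]$, and $p\le d$. □

The exponent $2n$ arises because each of $n$ constraints has both a probability level and a height. We show next that neither can be dispensed with.

## 4. Lower bounds from mixed quantile regression.

**Theorem 4.1 (Lower Bound).** *For all $m,n\ge1$, $N\ge2$ and $K\ge1$,*

$$M_{\rm mix}\ge\left(\frac{\log N}{90\,mn\,\log(67mK)}\right)^{2mn}.$$

*Mixtures with $2mn$ levels suffice for this bound.*

The plan is to place about $(\log N)^2$ thresholds along the axis of each loading. When the loading passes a threshold, a group of scenarios starts to show losses, and a suitable tail sum detects them. The difficulty is that residuals are affine in the loading. Groups activated earlier go on losing more, and they may hide the new group.

A group is described by two slopes, that of its loss per scenario and that of its total loss. Each slope has only about $\log N$ orders of magnitude available. A new group must exceed every earlier group in at least one of the two slopes, by a margin that grows with the distance between their thresholds. We arrange this by traversing a square grid in the digit-interleaving order of Morton [12], after stretching the axes by a bounded factor.

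**Lemma 4.1 (Ordering of the Slopes).** *Let $q\ge1$ be an integer, $S=4^q$ and $H=2^{q+1}$. There are integers $\xi_s,\eta_s\in[0,H-2-q]$, for $s=0,\dots,S-1$, such that for every $G\ge32$ and every $s$,*

$$\sum_{t<s}(s-t)\min\{G^{\xi_t-\xi_s},\,G^{\eta_t-\eta_s}\}\le\frac{32}G. \tag{4.1}$$

**Proof.** Write $s=\sum_{i=1}^q(2x_i+y_i)4^{i-1}$ with $x_i,y_i\in\{0,1\}$. With $w_i=2^i-1$, set

$$\xi_s=\sum_i x_iw_i,\qquad\eta_s=\sum_i y_iw_i.$$

We have $\sum_{i\le q}w_i=H-2-q$ and $w_i-\sum_{l<i}w_l=i$.

Let $t<s$, and let $i$ be the highest position at which their base-four digits differ. One of the bits $x_i,y_i$ is then $1$ for $s$ and $0$ for $t$, and all higher bits agree. Therefore

$$\max\{\xi_s-\xi_t,\ \eta_s-\eta_t\}\ge i.$$

Also $s-t<4^i$, so fewer than $4^i$ values of $t$ belong to this $i$. The sum in (4.1) is consequently at most $\sum_{i\ge1}(16/G)^i\le32/G$. □

We next put several such sequences on one probability space without letting them interfere. Write $x_+=\max\{x,0\}$.

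**Lemma 4.2 (Tail Sums as Threshold Detectors).** *Let $q,S,H$ be as above, let $P\ge1$ and $G\ge32$ be integers, and suppose $N\ge G^{(2P+1)H}$. There are an affine map $W$ from $\mathbb R^P$ to the random variables of mean zero, and positive multiples $\Phi_{\beta,s}$ of tail sums, for $\beta=1,\dots,P$ and $s=0,\dots,S-1$, such that*

$$\Phi_{\beta,s}(W(z))\ge(z_\beta-s)_+\quad\text{for all }z\in\mathbb R^P, \tag{4.2}$$

$$\Phi_{\beta,s}(W(z))\le33/G\quad\text{if }z\in[0,S-1]^P\text{ and }z_\beta\le s. \tag{4.3}$$

**Proof.** Put

$$u_{\beta,t}=G^{\xi_t-\beta H},\qquad v_{\beta,t}=G^{\eta_t+\beta H},\qquad k_{\beta,t}=v_{\beta,t}/u_{\beta,t}.$$

Each $k_{\beta,t}$ is a positive integer. Since $S^2=16^q\le G^q$, we have

$$S^2\max\{G^{\xi_t},G^{\eta_t}\}\le G^{H-2}\quad\text{for all }t. \tag{4.4}$$

In particular, $\sum_{\beta,t}k_{\beta,t}\le2G^{(2P+1)H-2}\le N/2$. Choose disjoint sets $\Omega_{\beta,t}\subset\Omega$ of sizes $k_{\beta,t}$. The remaining set $\Omega_0$ has at least $N/2$ elements. Define

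$$W(z)=\begin{cases}-u_{\beta,t}(z_\beta-t)&\text{on }\Omega_{\beta,t},\\[3pt] W_0(z):=|\Omega_0|^{-1}\sum_{\beta,t}v_{\beta,t}(z_\beta-t)&\text{on }\Omega_0.\end{cases}$$

This is affine in $z$ and has mean zero. Let $\Phi_{\beta,s}=T_{k_{\beta,s}}/v_{\beta,s}$. Tail sums are nonnegative, so the choice $I=\Omega_{\beta,s}$ in their definition proves (4.2).

A set of $k_{\beta,s}$ scenarios meets $\Omega_{\gamma,t}$ in at most $\min\{k_{\beta,s},k_{\gamma,t}\}$ elements. Hence

$$\Phi_{\beta,s}(W(z))\le\sum_{\gamma,t}\min\Big\{\frac{u_{\gamma,t}}{u_{\beta,s}},\frac{v_{\gamma,t}}{v_{\beta,s}}\Big\}(z_\gamma-t)_+ +\frac{|W_0(z)|}{u_{\beta,s}}.$$

Suppose $z$ is as in (4.3). The terms with $\gamma=\beta$ vanish for $t\ge s$, and the rest of them total at most $32/G$ by (4.1).

For $\gamma>\beta$ use the first ratio in the minimum, and for $\gamma<\beta$ use the second. By (4.4), the terms belonging to such a $\gamma$ total at most $G^{H-2-H|\gamma-\beta|}$. Summing over $\gamma\ne\beta$ gives at most $4/G^2$.

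Finally, $u_{\beta,s}\ge G^{-PH}$, and (4.4) gives

$$\frac{|W_0(z)|}{u_{\beta,s}}\le G^{PH}\cdot\frac2N\cdot2G^{PH+H-2}\le\frac4{G^2}.$$

The three bounds add up to less than $33/G$. □

**Proof of Theorem 4.1.** Let $G=\lceil66mK\rceil\le67mK$ and $\Lambda=\log N/\log G$. If $\Lambda\le90mn$, the asserted bound is at most $1$. Otherwise let $H=2^{q+1}$ be the largest power of two not exceeding $\Lambda/(5mn)$, so that $H>\Lambda/(10mn)>9$. Lemma 4.2 applies with $P=2mn$.

Label the $P$ coordinates by triples $(l,j,\pm)$ with $l\le m$ and $j\le n$, and put $R=S/2=H^2/8$. For each instrument $i$, define $z^i(c)\in\mathbb R^P$ by

$$z^i_{(l,j,+)}(c)=c_j+R\delta_{il},\qquad z^i_{(l,j,-)}(c)=R-1-c_j+R\delta_{il},$$

where $\delta_{il}$ is the Kronecker symbol. The linear part of $c\mapsto W(z^i(c))$ does not depend on $i$. There are therefore returns $r_i$ and *common* factors $F_j$ with $Z_i(c)=W(z^i(c))$.

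For each matrix $s\in\{0,\dots,R-1\}^{m\times n}$, with rows $s^i$, define

$$\mathcal D_s=\sum_{l,j}\Big(\Phi_{(l,j,+),\,R+s^l_j}+\Phi_{(l,j,-),\,2R-1-s^l_j}\Big).$$

This is a mixed CVaR deviation with $2mn$ levels. Keeping only the terms with $l=i$ and using (4.2), we get

$$\mathcal D_s(Z_i(c))\ge\|c-s^i\|_1\quad\text{for all }c.$$

At $c=s^i$, the coordinates of $z^i(c)$ with $l=i$ equal their thresholds. Those with $l\ne i$ lie in $[0,R-1]$, below their thresholds. Thus (4.3) applies to every term, and $a_i(\mathcal D_s)\le66mn/G$. Any model that is $K$-tuned to $\mathcal D_s$ must then satisfy

$$\|c^i-s^i\|_1\le66mnK/G\le n\quad\text{for }i=1,\dots,m. \tag{4.5}$$

An $\ell_1$-ball of radius $n$ in $\mathbb R^n$ contains at most $9^n$ integer points. Indeed, the unit cubes centered at those points lie in a ball of radius $3n/2$, whose volume is $(3n)^n/n!\le(3e)^n$. One model therefore serves at most $9^{mn}$ of the $R^{mn}$ matrices $s$. Every menu has size at least

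$$(R/9)^{mn}\ge(H/9)^{2mn}\ge\big(\Lambda/(90mn)\big)^{2mn}.\qquad\square$$

**Corollary 4.1 (The Number of Regressions Required).**

(a) *For fixed $m$, $n$ and $K>1$, both $M_{\rm mix}$ and $M_{\rm all}$ are $\Theta((\log N)^{2mn})$ as $N\to\infty$.*

(b) *Let $m=1$, $N\ge K\ge2$ and $L=\log N/\log K$. Then*

$$\Big(\frac{L}{640\,n}\Big)^{2n}\le M_{\rm mix}\le M_{\rm all}\le\Big(\frac{42L}{n}\Big)^{2n}\quad\text{if }n\le L,$$

$$4^{\lfloor L/1280\rfloor}\le M_{\rm mix}\le M_{\rm all}\le6^{14L}\quad\text{if }n\ge L.$$

**Proof.** Part (a) combines Theorems 3.1 and 4.1. For (b), use $L\le J\le7L$, $(6J/d)^{2d}\le 6^{2J}$ and $90\log(67K)\le640\log K$. The last lower bound is trivial if $L<1280$. Otherwise it follows by taking $\lfloor L/1280\rfloor$ factors from Theorem 4.1 and setting the others equal to zero. □

So the menu stays polylogarithmic for a fixed number of factors, and it reaches a power of $N$ once there are logarithmically many. We can also say how elaborate a mixture must be to produce the full effect.

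**Example 4.1 (The Number of Levels Needed).** Let $m=1$, and fix $n$, $\kappa$ and $K>1$. The mixtures with $\kappa$ levels always have a $K$-menu of size $O((\log N)^{2\kappa-1})$. The mixtures with $n+1$ levels can require size $\Omega((\log N)^{2n})$. Hence $n+1$ is the least number of levels for which the exponent $2n$ occurs.

**Detail.** Let $\rho=1+\varepsilon=K^{1/4}$, and scale $\mathcal D=\sum_{\nu\le\kappa}\lambda_\nu T_{l_\nu}$ so that its largest weight is $\lambda_1=1$. By (2.2), raising all weights to at least $\varepsilon/(\kappa N)$ increases $\mathcal D$ by a factor of at most $\rho$; here we may assume $\varepsilon\le1$. Round the weights up to integer powers of $\rho$, and replace each level by its representative in the $\rho$-grid. The result $\mathcal D'$ satisfies $\mathcal D/\rho\le\mathcal D'\le\rho^3\mathcal D$, so its optimal loadings are $K$-tuned to $\mathcal D$. There are $O(\log N)$ choices for each of $\kappa$ levels and $\kappa-1$ weights.

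For the second assertion, apply Lemma 4.2 with $P=n+1$, a fixed integer $G>132(n+1)K$, and $q$ as large as possible. Then $S$ is of order $(\log N)^2$. Put

$$z(c)=\Big(c_1,\dots,c_n,\ S-1-\sum_jc_j\Big),\qquad Z(c)=W(z(c)).$$

For integer vectors $s\in[0,(S-1)/n]^n$, let $\mathcal D_s=\sum_\beta\Phi_{\beta,z_\beta(s)}$. Then $\mathcal D_s(Z(s))<1/(4K)$, whereas

$$\mathcal D_s(Z(c))\ge\sum_j(c_j-s_j)_++\Big(\sum_j(s_j-c_j)\Big)_+\ge\tfrac12\|c-s\|_1.$$

A $K$-tuned $c$ must have $\|c-s\|_1<1/2$, so different vectors $s$ need different models. □

## 5. Symmetric measures of deviation.

The construction in §4 relies on large gains being almost invisible to a lower tail sum. A symmetric measure cannot overlook them, and this changes the exponent. Any fixed bound on the asymmetry has the same effect.

**Theorem 5.1 (Menus under Bounded Asymmetry).** *Let $A\ge1$ and $K>1$.*

(a) *For all $m,n,N$, one has $M_A\ge\big(\log N/(72\,n\log(5K))\big)^n$.*

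(b) *There is a constant $C=C(n,K,A)$ such that $M_A\le C^m(\log N)^{mn}$.*

(c) *If $K\ge4(1+A)\,m(m+n)(n+1)$, then $M_A\le\big((m+n)\lceil2\log_2N\rceil\big)^n$.*

*In particular, for fixed $m,n,K,A$, one has $M_A=\Theta((\log N)^n)$ if $m=1$ or if $K$ is as in (c).*

Part (b) needs a way of rounding a point that controls many affine functions at once.

**Lemma 5.1 (Rounding in an Arrangement).** *Given $p$ affine functions on $\mathbb R^n$ and $\varepsilon>0$, let $Q=\lceil n/\varepsilon\rceil$. There is a set of at most $(2(p+2n)(Q+1))^n$ points that contains, for every $c$, a point $c'$ such that $\ell(c')$ lies between $0$ and $(1+\varepsilon)\ell(c)$ for each of the given functions $\ell$.*

**Proof.** By passing to the span of the gradients, we may assume that they span $\mathbb R^n$. (If they all vanish, one point suffices.) Given $c$, choose signs $\sigma_\ell=\pm1$ with $\sigma_\ell\ell(c)\ge0$. The polyhedron $\{x\mid\sigma_\ell\ell(x)\ge0\text{ for all }\ell\}$ contains no line. Hence $c$ is the sum of a recession vector and a convex combination $b$ of vertices, and each $\ell(b)$ lies between $0$ and $\ell(c)$. Only finitely many vertices can occur, so a single cube contains all such points $b$.

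The zero sets of the nonconstant functions cut this cube into polytopes. Take the barycentric subdivision of the resulting complex. Its full-dimensional simplices correspond to chains of faces $\Gamma_0\subset\dots\subset\Gamma_n$. Each affine hull $\operatorname{aff}\Gamma_{i-1}$ is the intersection of $\operatorname{aff}\Gamma_i$ with one of at most $p+2n$ hyperplanes. Given these hulls and $\Gamma_{i-1}$, there are at most two choices of $\Gamma_i$, one on each side. There are thus at most $(2(p+2n))^n$ simplices.

From each simplex take the points whose barycentric coordinates are multiples of $1/Q$. There are at most $(Q+1)^n$ of them. If $b$ has coordinates $\lambda_0,\dots,\lambda_n$ in some simplex, then $\sum_i\lfloor(Q+n)\lambda_i\rfloor\ge Q$. One of the selected points $c'$ therefore has coordinates $\lambda_i'\le(1+n/Q)\lambda_i$. No $\ell$ changes sign on the simplex, so $\ell(c')$ lies between $0$ and $(1+\varepsilon)\ell(b)$. □

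**Proof of Theorem 5.1.** For (a) it suffices to treat one instrument, since the others can be copies of it. Let $G=\lceil4K\rceil\le5K$ and $R=\lfloor\log N/(4n\log G)\rfloor$. We may assume $R\ge1$. For $j=1,\dots,n$ and $t=0,\dots,R-1$, put $\beta=\beta(j,t)=2R(j-1)+t$, and choose two sets $\Omega_\beta^\pm$ of size $G^{2\beta}$. All these sets can be taken disjoint, because their total size is less than $G^{4Rn}\le N$.

Let $Z(c)=\pm G^{-\beta}(c_j-t)$ on $\Omega^\pm_\beta$, and $Z(c)=0$ elsewhere. For $s\in\{0,\dots,R-1\}^n$, define the symmetric measure

$$\mathcal D_s=\sum_j\Psi_{\beta(j,s_j)},\qquad\text{where}\quad\Psi_\beta(X)=\frac{T_{G^{2\beta}}(X)+T_{G^{2\beta}}(-X)}{2G^\beta}.$$

Testing the tail sums on the sets $\Omega^\pm_\beta$ gives $\mathcal D_s(Z(c))\ge\|c-s\|_1$.

For $\beta=\beta(j,s_j)$, the pair of sets with index $\gamma=\beta(j',t)$ contributes at most $G^{-|\beta-\gamma|}|s_{j'}-t|$ to $\Psi_\beta(Z(s))$. Here $|s_{j'}-t|\le|\beta-\gamma|$: equality holds if $j'=j$, and $|\beta-\gamma|>R$ otherwise. It follows that

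$$\mathcal D_s(Z(s))\le2n\sum_{d\ge1}dG^{-d}=\frac{2nG}{(G-1)^2}\le\frac{4n}G\le\frac nK.$$

The count following (4.5) shows that a menu needs at least $(R/9)^n$ models. Since $R\ge\log N/(8n\log G)$, this proves (a).

For the upper bounds, center all the data and let $V$ be their linear span.

In (b) we may again take $m=1$. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^4/(1-\varepsilon)\le K$. Put $\delta=\varepsilon/A$ and

$$g_k(X)=T_k(X)+\delta T_k(-X).$$

The norm $\max\{g_k(X),g_k(-X)\}$ on $V$ is at most $g_k(X)/\delta$, and $g_k$ is the support function of a compact subset of the dual unit ball. By the usual volume comparison, that subset has an $\varepsilon\delta$-net of at most $(1+2/(\varepsilon\delta))^{n+1}$ of its own elements. These linear functionals $\ell$ satisfy

$$(1-\varepsilon)g_k\le\max_\ell\ell\le g_k\quad\text{on }V.$$

Collect them for the levels of the $(1+\varepsilon)$-grid, and apply Lemma 5.1 to the $O(\log N)$ affine functions $c\mapsto\ell(Z(c))$. We obtain $O((\log N)^n)$ points. By (2.3), for every $c$ one of them satisfies

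$$T_k(Z(c'))\le g_k(Z(c'))\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\big[T_k(Z(c))+\delta T_k(-Z(c))\big]\quad\text{for all }k.$$

Lemma 2.1(b) and $\delta A=\varepsilon$ now give $\mathcal D(Z(c'))\le K\mathcal D(Z(c))$ for every measure in the class.

In (c), discard redundant factors so that the rest are linearly independent. This only lowers $n$, and the case $n=0$ is trivial. Use the $2$-grid and the norms $g_k(X)=T_k(X)+T_k(-X)$ on $V$. By Auerbach's lemma [9, Proposition 1.c.3], each $j\in\mathcal J$ has a group of at most $m+n$ linear functionals with

$$\max_\ell|\ell|\le g_{k_j}\le\sum_\ell|\ell|\quad\text{on }V.$$

Put $\varphi_\ell=(\ell(F_1),\dots,\ell(F_n))$. These vectors span $\mathbb R^n$. For each set $I$ of $n$ functionals, drawn from any of the groups, whose vectors form a basis, put on the menu the unique model with

$$\lambda(Z_i(c^i))=0\quad\text{for all }\lambda\in I\text{ and all }i.$$

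This menu is no larger than claimed.

Fix $\mathcal D$, write $a_i=a_i(\mathcal D)$, and let $Z_i^*$ be optimal residuals. If they all vanish, every model on the menu is exact. Otherwise let $Y_i=Z_i^*/a_i$, with $Y_i=0$ when $a_i=0$. For $\ell$ in group $j$, set $w_\ell=\sum_ig_{k_j}(Y_i)>0$. Then $|\ell(Z_i^*)|\le a_iw_\ell$.

Choose $I$ to maximize $|\det(\varphi_\lambda/w_\lambda)_{\lambda\in I}|$. By Cramer's rule, every $\varphi_\ell/w_\ell$ is a combination of these $n$ vectors with coefficients in $[-1,1]$. For the model belonging to $I$, the difference $Z_i^*-Z_i(c^i)$ is a combination of the factors, on which each $\lambda\in I$ takes the value $\lambda(Z_i^*)$. Therefore

$$|\ell(Z_i(c^i))|\le(n+1)a_iw_\ell\quad\text{for every }\ell.$$

Summing within each group and using (2.3), we obtain

$$T_k(Z_i(c^i))\le4(m+n)(n+1)\,a_i\sum_{l=1}^m\big[T_k(Y_l)+T_k(-Y_l)\big]\quad\text{for all }k.$$

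Since $\mathcal D(Y_l)+\mathcal D(-Y_l)\le1+A$, Lemma 2.1(b) shows that this model is $K$-tuned. □

The determinant argument in (c) is the one behind the barycentric spanners of Awerbuch and Kleinberg [2]. For least squares, a related guarantee for fits through $n$ observations is due to Dereziński and Warmuth [5]. The point here is that $O(\log N)$ functionals supply such a basis for every measure in the class, and that one basis serves all the instruments.

## 6. Application to safeguarded risk constraints.

Let $\mathcal R(X)=\mathcal D(X)-EX$ be the averse risk measure paired with $\mathcal D$. For any loadings $c^i$, the largest intercept that makes $\mathcal R(r_i-\hat r_i)\le0$ is

$$c_{i0}=EZ_i(c^i)-\mathcal D(Z_i(c^i)),$$

as in the risk-acceptable regression of [14, Example 3.3]. With these intercepts, every $x\in\mathbb R^m_+$ satisfies

$$\mathcal R\Big(\sum_ix_ir_i\Big)\le\mathcal R\Big(\sum_ix_i\hat r_i\Big),\qquad E\sum_ix_i(r_i-\hat r_i)=\sum_ix_i\mathcal D(Z_i(c^i)). \tag{6.1}$$

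The inequality follows from subadditivity and positive homogeneity. It says that a risk constraint imposed on the model safeguards the true constraint. The equation gives the expected return that the model writes off to provide this safeguard, which we call the *concession*. Its least value over all loadings is $\sum_ix_ia_i(\mathcal D)$, and that is what the separate regressions of [14, Corollary 5.1] achieve.

**Corollary 6.1 (Sharing Regressions among Constraints).** *Fix $m$, $n$ and $K>1$, and consider $N$ equally likely scenarios.*

(a) *For any data there are $O((\log N)^{2mn})$ loading matrices with the following property. Every finite law-invariant averse risk measure is safeguarded as in (6.1) by one of them, with a concession at most $K$ times the least value for every $x\ge0$.*

(b) *There are data and $\Omega((\log N)^{2mn})$ coherent mixed CVaR risk measures, each with at most $2mn$ levels, such that no loading matrix achieves this for two of them.*

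**Proof.** By (6.1), the condition on the concession is equivalent to (2.1). Part (a) thus follows from Theorem 3.1.

For (b), repeat the construction in Theorem 4.1 with a fixed integer $G>132mnK$ and $N$ large. The first inequality in (4.5) then gives $\|c^i-s^i\|_1<1/2$ for all $i$, so a model serves at most one matrix $s$. There are $R^{mn}=\Omega((\log N)^{2mn})$ such matrices. Rescale each $\mathcal D_s$ so that its CVaR weights sum to one. The paired risk measure is then a convex combination of CVaRs and is therefore coherent. □

By (a), no family as in (b) can be of larger order. The need for one regression per constraint can therefore survive a constant tolerance for on the order of $(\log N)^{2mn}$ constraints, and for no more. Beyond that, loadings can always be shared, and only the intercepts need be set separately.

The lower bounds concern worst-case data, and their constants have not been optimized. We have not determined the sharp dependence on $K$ as $K\downarrow1$. For symmetric measures with $m\ge2$ and $K$ below the threshold in Theorem 5.1(c), our bounds place the exponent between $n$ and $mn$.
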